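# A market-share criterion for pseudomonotonicity with respect to the solution set and its application to nonlinear Nash–Cournot equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Nash–Cournot models with convex costs, compact convex strategy sets and concave decreasing prices are pseudomonotone with respect to their solution sets. For prices $a_k-d_k\sigma^\gamma$ with $\gamma>1$, we prove this property, after a weighting of the companies, whenever at one equilibrium each company's share varies between the active markets by at most $4/(\gamma-1)^2$. The constant 4 is best possible. In a single market no condition on the shares is needed, for a class of prices that includes the powers and the exponentials. The criterion gives uniqueness of the equilibrium deliveries, convergence of a projection algorithm and, for polynomial and polyhedral data, polynomial-time approximation of an equilibrium, in models that need not be pseudomonotone.

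**Keywords:** pseudomonotone equilibria; Minty condition; Nash–Cournot model; market share; projection method; bilevel equilibria

**AMS Subject Classifications:** 90C33; 91A10; 65K15

## 1. Introduction and motivation

Let $C\subset\mathbb R^N$ be nonempty, closed and convex, and let $f$ be a bifunction with $f(x,x)=0$. We write $S$ for the solution set of the equilibrium problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \tag{EP}$$

Dinh and Muu [1] extended the Solodov–Svaiter method [2] to (EP), and gave a second algorithm for finding the solution nearest to a guess. Their only monotonicity hypothesis is pseudomonotonicity *with respect to the solution set*:

$$f(y,x^*)\le 0\qquad\forall y\in C,\ \forall x^*\in S. \tag{A3}$$

However, their application, an electricity market taken from [3], has an affine price and a monotone bifunction. It makes no use of the freedom that (A3) allows. This raises a question: *which Nash–Cournot models satisfy (A3) without being pseudomonotone?*

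Nonlinear models are usually treated through monotonicity, possibly with constant weights as in Rosen [4]. This limits the curvature $E=\sigma p''/p'$ of the price $p$; see [5,6]. Sharp limits, which depend on the number of companies, were recently found by Harks [7] for monotonicity and uniqueness in the closely related splittable congestion games, and by Hajiaghayi and Mahdavi [8] for the complexity of network Cournot models. For a power price $a-d\sigma^\gamma$ and arbitrarily many companies, monotonicity requires $\gamma\le3$. Beyond such limits, uniqueness and convergence have been obtained from special networks, strategy sets or costs [9–11]. In a single market, uniqueness is classical and an equilibrium can be found by a one-dimensional search [12,13].

The conditions in [5–8] must cover every distribution of output among the companies. By contrast, (A3) compares each point only with an equilibrium. It can therefore hold at arbitrarily large curvature, provided that the shares *at the equilibrium* are suitable.

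We prove three results. Throughout, costs are convex, strategy sets are compact and convex, and prices are concave and decreasing.

1. If $E\le\bar E$ and no share exceeds $4/\bar E^2$ at some equilibrium, then (A3) holds.
2. For power prices with a common exponent, large shares do no harm once the companies are weighted. It suffices that each company's shares in the active markets *differ* by at most $4/E^2$. For each integer $m\ge1$ and each $E>2\sqrt m$, there is a model with shares at most $1/m$ at one equilibrium and a nonconvex solution set. Hence the constant 4 is sharp in both statements.
3. In a single market, weights that give (A3) exist whenever $p''/p'$ is nonincreasing and $E$ is nondecreasing. They are given by an explicit formula, and the condition on the price cannot simply be dropped.

To our knowledge these criteria are new. For one market, the new point is (A3), not uniqueness. A strict form of (A3) is known in game theory as variational stability [14].

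Section 2 describes the model. Section 3 proves the criterion and a converse. Section 4 applies it to computation, including the case of unknown weights. Section 5 contains examples and the sharpness results.

## 2. Preliminaries

Besides (A3), the following assumptions are made in [1], on an open convex set $\Omega\supseteq C$:

(A1) $f(\cdot,y)$ is continuous;

(A2) $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.

LEMMA 2.1 ([1, Lemma 2.2, Theorems 3.1 and 4.1]) *Let $S\neq\emptyset$ and let (A1)–(A3) hold. Then $S$ is closed and convex. If $f$ is jointly continuous, then Algorithm 1 of [1] converges to a point of $S$, and Algorithm 2 of [1] converges to the projection onto $S$ of its guess $x^g\in C$.*

We consider $n$ companies and $K$ markets. Company $i$ chooses $x_i$ in a nonempty compact convex set $C_i\subset\mathbb R^{N_i}$ and pays a convex cost $c_i:\mathbb R^{N_i}\to\mathbb R$. Put $C:=\prod_iC_i$.

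The *delivery* of company $i$ to market $k$ is $X_i^k(x):=\langle\ell_i^k,x_i\rangle$, which is assumed nonnegative on $C$. The vector $X^k(x)\in\mathbb R^n_+$ is the *profile* of market $k$, and $\sigma_k(x)$ is the sum of its entries. The market is *active* at $x$ if $\sigma_k(x)>0$, and then $s_i^k:=X_i^k/\sigma_k$ are the *shares*. The profit of company $i$ is

$$\sum_kp_k(\sigma_k(x))X_i^k(x)-c_i(x_i).$$

The model of [1, Section 5] has $K=1$ and an affine price.

For a price $p$, put $b:=-p'$, $\varphi:=p''/p'$ and $E(\sigma):=\sigma\varphi(\sigma)$. Every price is assumed to satisfy

(P) $p\in C^1[0,\infty)\cap C^2(0,\infty)$; $p'<0$ and $p''\le0$ on $(0,\infty)$; and $E$ is bounded on bounded intervals.

We denote by $\bar E_k$ a positive upper bound for $E_k$ on $(0,\max_C\sigma_k]$.

*Definition 2.1* A price is *regular* if $\varphi$ is nonincreasing and $E$ is nondecreasing.

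For instance, $a-d(\sigma+\sigma_0)^\gamma$ and $a-de^{\beta\sigma}$ are regular for $d,\beta>0$, $\sigma_0\ge0$ and $\gamma\ge1$.

For profiles $X,Y$, where $X$ has total $\sigma$, define

$$R_i(X):=-p(\sigma)+b(\sigma)X_i,\qquad q_i(X,Y):=(Y_i-X_i)\big(R_i(Y)-R_i(X)\big).$$

Note that $q_i(X,Y)=q_i(Y,X)$. A superscript $k$ indicates that $p=p_k$. Set

$$F_i(x):=\sum_kR_i^k(X^k(x))\,\ell_i^k,\qquad f_i(x,y_i):=\langle F_i(x),y_i-x_i\rangle+c_i(y_i)-c_i(x_i),$$

and extend $F_i$ outside $C$ by composing it with the projection $P_C$.

By (P), each profit is concave in the company's own variable. Hence $x$ is a Nash equilibrium if and only if $f_i(x,y_i)\ge0$ for all $i$ and all $y_i\in C_i$. Equilibria exist by Ky Fan's inequality.

For positive weights $r_i$, which may depend continuously on $x$, define

$$f_r(x,y):=\sum_ir_if_i(x,y_i).$$

This bifunction is jointly continuous and satisfies (A1) and (A2). Since $C$ is a product, its solution set $S$ is the set of Nash equilibria, whatever the weights.

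The costs cancel in the sum $f_i(x,y_i)+f_i(y,x_i)$, and this sum equals $-\sum_kq_i^k(X^k(x),X^k(y))$. Therefore

$$f_i(y,x_i^*)\le-\sum_kq_i^k\big(X^k(x^*),X^k(y)\big)\qquad\forall x^*\in S,\ y\in C. \tag{2.1}$$

Finally, the Jacobian $M(X)$ of $R$ at a profile with total $\sigma>0$ and shares $s$ satisfies

$$\langle M(X)h,h\rangle=b(\sigma)\Big[\|h\|^2+\Big(\sum_ih_i\Big)^2+E(\sigma)\langle s,h\rangle\sum_ih_i\Big]. \tag{2.2}$$

## 3. A market-share criterion for Assumption (A3)

In the next three lemmas we fix one price and two profiles $X,Y$, with totals $\sigma,\tau\le\bar\sigma$. We assume $E\le\bar E$ on $(0,\bar\sigma]$, where $\bar E>0$. When the totals are positive, the shares are denoted by $s=X/\sigma$ and $t=Y/\tau$. Put

$$A:=p(\sigma)-p(\tau),\qquad \Gamma:=(\tau-\sigma)A\ge0,\qquad P_i:=(Y_i-X_i)\big(b(\tau)Y_i-b(\sigma)X_i\big).$$

Then $q_i(X,Y)=A(Y_i-X_i)+P_i$. We bound $P_i$ from below in two different ways.

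LEMMA 3.1 *If $\sigma,\tau>0$, then $P_i\ge-\frac14\bar E^2s_it_i\Gamma$. The inequality is strict if $\sigma\ne\tau$ and $s_it_i>0$.*

*Proof* Let $u:=\sqrt b$ and $\lambda:=\bar E/2$. Expanding the squares gives

$$P_i=\big(u(\tau)Y_i-u(\sigma)X_i\big)^2-\big(u(\tau)-u(\sigma)\big)^2\sigma\tau\,s_it_i .$$

It thus suffices to prove

$$\sigma\tau\big(u(\tau)-u(\sigma)\big)^2<\lambda^2\Gamma\qquad\text{for }\sigma\ne\tau. \tag{3.1}$$

Both sides are symmetric in $\sigma$ and $\tau$, so we may take $\sigma=e^{-2v}\tau$ with $v>0$. Since $0\le E\le2\lambda$, the function $u$ is nondecreasing and $u(\xi)\ge u(\tau)(\xi/\tau)^\lambda$ for $0<\xi\le\tau$. The function $\mu\mapsto\sinh(\mu v)/\mu$ is strictly increasing on $(0,\infty)$. Hence

$$\begin{aligned}\int_\sigma^\tau u&\ge2u(\tau)\tau e^{-(\lambda+1)v}\,\frac{\sinh((\lambda+1)v)}{\lambda+1}\\&>2u(\tau)\tau e^{-(\lambda+1)v}\,\frac{\sinh(\lambda v)}{\lambda}\\&=\frac{\sqrt{\sigma\tau}}{\lambda}\,u(\tau)\big(1-(\sigma/\tau)^\lambda\big)\ \ge\ \frac{\sqrt{\sigma\tau}}{\lambda}\big(u(\tau)-u(\sigma)\big)\ge0.\end{aligned}$$

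By the Cauchy–Schwarz inequality, $\Gamma=(\tau-\sigma)\int_\sigma^\tau u^2\ge\big(\int_\sigma^\tau u\big)^2$. This proves (3.1). □

LEMMA 3.2 *If $\sigma,\tau>0$ and $p$ is regular, then $P_i\ge E(\sigma)s_i\,\sigma A\,(t_i-s_i)$.*

*Proof* Define

$$D:=\varphi(\sigma)A-\big(b(\tau)-b(\sigma)\big)=\int_\sigma^\tau b(\xi)\big(\varphi(\sigma)-\varphi(\xi)\big)\,d\xi.$$

Since $\varphi$ is nonincreasing, $D\ge0$ for either order of $\sigma$ and $\tau$. Since $E$ is nondecreasing as well, every $\xi$ between $\sigma$ and $\tau$ satisfies

$$|\varphi(\sigma)-\varphi(\xi)|\le\varphi(\sigma)\Big|1-\frac\sigma\xi\Big|\le\varphi(\sigma)\frac{|\tau-\sigma|}{\tau}.$$

Consequently $\tau D\le\varphi(\sigma)\Gamma$. Next, we have

$$P_i=b(\tau)(Y_i-X_i)^2+\big(\varphi(\sigma)A-D\big)X_i(Y_i-X_i)$$

and

$$Y_i-X_i=(\tau-\sigma)t_i+\sigma(t_i-s_i). \tag{3.2}$$

Combining these identities yields

$$P_i-\varphi(\sigma)X_i\,\sigma A(t_i-s_i)=b(\tau)(Y_i-X_i)^2+DX_i^2+X_it_i\big(\varphi(\sigma)\Gamma-\tau D\big)\ge0.$$

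It remains to note that $\varphi(\sigma)X_i=E(\sigma)s_i$. □

Lemma 3.1 is useful for small shares and needs no weights. Lemma 3.2 is valid for every share, but its right-hand side has to be absorbed by a weight. To interpolate between them, let $\Theta:=[0,1]$ if $p$ is regular and $\Theta:=\{0\}$ otherwise. For $\sigma>0$ and a share $s_i$, define the possibly empty interval

$$J(\sigma,s_i):=\big\{\theta E(\sigma)s_i:\ \theta\in\Theta,\ (1-\theta)\bar E^2s_i\le4\big\}.$$

LEMMA 3.3 *Let $\alpha_1,\dots,\alpha_n\ge0$. If $\sigma>0$, suppose that $\alpha_i\in J(\sigma,s_i)$ for all $i$. Then*

$$\sum_i\frac{q_i(X,Y)}{1+\alpha_i}>0\qquad\text{whenever }Y\ne X.$$

*Proof* If $X=0$, then $q_i=Y_i\big(p(0)-p(\tau)+b(\tau)Y_i\big)$ and the claim is clear. The case $Y=0$ is symmetric. If $\sigma=\tau>0$, then $q_i=b(\sigma)(Y_i-X_i)^2$. So we may assume that $\sigma,\tau$ are positive and distinct, in which case $\Gamma>0$.

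Put $T_i:=q_i-(1+\alpha_i)\sigma A(t_i-s_i)$. Write $\alpha_i=\theta_iE(\sigma)s_i$ as in the definition of $J$. By (3.2),

$$\begin{aligned}T_i&=P_i+\Gamma t_i-\alpha_i\sigma A(t_i-s_i)\\&=\theta_i\big[P_i-E(\sigma)s_i\sigma A(t_i-s_i)\big]+(1-\theta_i)\big[P_i+\tfrac14\bar E^2s_it_i\Gamma\big]\\&\quad+\big[1-\tfrac14(1-\theta_i)\bar E^2s_i\big]\Gamma t_i.\end{aligned}$$

The three terms are nonnegative by Lemma 3.2, Lemma 3.1 and the choice of $\theta_i$, respectively.

Take an index $i$ with $t_i>0$. If the third term vanishes, then $(1-\theta_i)s_i>0$, and the second term is positive by Lemma 3.1. Thus $T_i>0$ for this index.

Both share vectors sum to one, so $\sum_i(t_i-s_i)=0$. Therefore

$$\sum_i\frac{q_i}{1+\alpha_i}=\sum_i\frac{T_i}{1+\alpha_i}>0. \qquad\square$$

We can now state the criterion. It concerns a single equilibrium $x^*$, and each company is tested separately.

(B) For each company $i$ there is $\alpha_i\ge0$ that belongs to $J_k(\sigma_k(x^*),s_i^k(x^*))$ for every market $k$ active at $x^*$.

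If no market is active, we take $\alpha_i=0$.

THEOREM 3.1 *Suppose that (P) holds and that some equilibrium $x^*$ satisfies (B). Put $r_i:=1/(1+\alpha_i)$. Then all equilibria have the same deliveries, $f_r$ satisfies (A3), and $S$ is convex.*

*Proof* Let $y\in C$. By (2.1) and Lemma 3.3,

$$f_r(y,x^*)\le-\sum_k\sum_ir_i\,q_i^k\big(X^k(x^*),X^k(y)\big)\le0,$$

and the last inequality is strict unless $y$ has the same deliveries as $x^*$.

If $y\in S$, then $f_r(y,x^*)\ge0$, so the deliveries do agree. Hence every equilibrium satisfies (B) with the same numbers $\alpha_i$. The displayed inequality therefore holds for every $x^*\in S$, which is (A3). Convexity follows from Lemma 2.1. □

COROLLARY 3.1 *Assume (P). Condition (B), and hence the conclusion of Theorem 3.1, holds in each of the following cases. Shares are evaluated at one equilibrium, and $k$ ranges over its active markets.*

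(i) *$\bar E_k^2s_i^k\le4$ for all $i$ and $k$. One can take $r_i=1$.*

(ii) *$p_k(\sigma)=a_k-d_k\sigma^\gamma$ with $d_k>0$ and $\gamma>1$, and*
$$\max_ks_i^k-\min_ks_i^k\le\frac4{(\gamma-1)^2}\qquad\text{for all }i.$$
*One can take $r_i=1/\big(1+(\gamma-1)\min_ks_i^k\big)$.*

(iii) *$K=1$ and the price is regular.*

*Proof* Take $\theta=0$ for (i) and $\theta=1$ for (iii). In (ii), the prices are regular with constant curvature $E=\gamma-1$, and

$$J_k=\big[E\max\{s_i^k-4/E^2,\,0\},\ Es_i^k\big].$$

Each of these intervals contains $E\min_ks_i^k$. □

*Remark 3.1*

(i) Case (i) can sometimes be checked in advance. Suppose that the companies fall into groups of at least $m$ identical members. Solve (EP), with unit weights, over those points of $C$ at which members of a group act alike. Averaging any deviation within the groups shows, by convexity, that this solution belongs to $S$. Its shares are at most $1/m$. So case (i) applies whenever all $\bar E_k\le2\sqrt m$.

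(ii) Take $C_i$ to be a flow polytope, $c_i=0$, and $-p_k$ the latency of edge $k$. This gives an atomic splittable routing game. For latencies $a_k+d_k\sigma^\gamma$ with $d_k>0$ and $\gamma>1$, an equilibrium in which no player carries more than the fraction $4/(\gamma-1)^2$ of any loaded edge is thus the only equilibrium edge flow. The condition is vacuous for $\gamma\le3$, which is the classical range of uniqueness (see [5,9]).

The next theorem shows that weights are unavoidable if a conclusion is to be drawn from the equilibrium profiles alone. Harks [7] obtains multiple equilibria from a failure of monotonicity. Here we start from a failure of the weaker inequality, at prescribed profiles.

THEOREM 3.2 *Let $p_1,\dots,p_K$ satisfy (P), and let $X^1,\dots,X^K\in\mathbb R^n_+$. Suppose that no nonzero $r\in\mathbb R^n_+$ satisfies*

$$\sum_ir_i\,q_i^k(X^k,Y)\ge0\qquad\forall k,\ \forall Y\in\mathbb R^n_+. \tag{3.3}$$

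*Then there is a model with $n$ companies and linear costs, each of whose markets is a copy of one of the given markets, such that:*

(i) *some equilibrium has the profile $X^k$ in every copy of market $k$;*

(ii) *$S$ is not convex, so no bifunction satisfying (A1)–(A3) has $S$ as its solution set.*

*Proof* By compactness of the unit simplex, there are finitely many vectors of the form $q^k(X^k,Y)$ such that every $r$ in the simplex has a negative inner product with one of them. By the minimax theorem, some convex combination of these vectors has all its coordinates negative.

We may take the coefficients to be rational. Clearing denominators gives a list of pairs $(k_l,Y^l)$, $l=1,\dots,L$, with repetitions allowed, such that

$$\sum_lq_i^{k_l}(X^{k_l},Y^l)<0\qquad\forall i. \tag{3.4}$$

Let market $l$ have the price $p_{k_l}$, and put $h^l:=Y^l-X^{k_l}$. Company $i$ chooses its vector of deliveries in the segment

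$$C_i:=\big\{(X_i^{k_l}+\xi_ih_i^l)_{l\le L}:\ 0\le\xi_i\le1\big\}.$$

Its cost per unit delivered to market $l$ is $-R_i^{k_l}(X^{k_l})$. In the coordinates $\xi$ we have $f_i(\xi,\xi_i')=(\xi_i'-\xi_i)G_i(\xi)$, where

$$G_i(\xi):=\sum_lh_i^l\Big[R_i^{k_l}\big((X_j^{k_l}+\xi_jh_j^l)_{j\le n}\big)-R_i^{k_l}(X^{k_l})\Big].$$

Since $G(0)=0$, the point $\xi=0$ is an equilibrium. By (3.4), $G_i(\mathbf 1)<0$ for all $i$, so $\xi=\mathbf 1$ is an equilibrium too.

For $\theta<1$ close to $1$, continuity gives $G_i(\theta\mathbf 1)<0$, so $\theta\mathbf 1$ is not an equilibrium. Thus $S$ is not convex, and Lemma 2.1 gives the last assertion. □

## 4. Application to computing an equilibrium and the nearest equilibrium

The weights in Theorem 3.1 depend on the unknown equilibrium. We first treat two cases in which this causes no difficulty.

THEOREM 4.1 *Assume (P) and one of the following.*

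(a) *The hypothesis of Corollary 3.1(i) holds, and $r_i=1$.*

(b) *$K=1$, the price is regular, and either $\varphi$ is bounded or $\sigma>0$ on $C$. The weights are*
$$r_i(x):=\frac1{1+\varphi(\sigma(x))X_i(x)},$$
*with $r_i(x):=1$ when $\sigma(x)=0$.*

*Then $f_r$ satisfies (A3). Applied to $f_r$, Algorithm 1 of [1] converges to a Nash equilibrium, and Algorithm 2 of [1] converges to the equilibrium nearest to $x^g$.*

*Proof* In case (a), (A3) is given by Corollary 3.1.

In case (b), the weights are continuous on $C$, and we extend them by $P_C$. Let $y\in C$ and $x^*\in S$. Apply Lemma 3.3 with $\theta_i=1$, taking the profile of $y$, rather than that of $x^*$, as the first profile. This gives

$$\sum_ir_i(y)\,q_i\big(X(y),X(x^*)\big)\ge0.$$

Since $q_i$ is symmetric, (2.1) yields $f_r(y,x^*)\le0$. In both cases, Lemma 2.1 completes the proof. □

In the general case we make the weights part of the unknown. A transformation of a weighted Minty condition into an ordinary one is used for harmonic games in [15], and we borrow that idea.

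Let $\bar E\ge\max_k\bar E_k$, and define the compact convex set

$$\widehat C:=\Big\{u=(r_i,z_i)_{i\le n}:\ \frac1{1+\bar E}\le r_i\le1,\ z_i\in r_iC_i\Big\}.$$

On the open convex set where all $r_i>0$, put $x(u):=(z_i/r_i)_i$ and

$$\widehat f(u,u'):=\sum_ir_i'\,f_i\big(x(u),z_i'/r_i'\big).$$

This bifunction is jointly continuous and vanishes on the diagonal. It is convex in $u'$, being a sum of perspective functions. A point $u\in\widehat C$ solves the equilibrium problem for $\widehat f$ if and only if $x(u)\in S$.

If $x^*$ satisfies (B), then $\alpha_i\le\bar E$. With the weights $r^*$ of Theorem 3.1, the point $u^*:=(r_i^*,r_i^*x_i^*)_i$ therefore lies in $\widehat C$, and

$$\widehat f(u,u^*)=f_{r^*}(x(u),x^*)\le0\qquad\forall u\in\widehat C. \tag{4.1}$$

For this problem, Algorithm 1 of [1] with the Euclidean regularization reads as follows.

**Algorithm.** Choose $u^0\in\widehat C$, $\rho>0$ and $\eta\in(0,1)$. Given $u^\nu$, proceed as follows.

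*Step 1.* Let $v^\nu$ minimize $\widehat f(u^\nu,v)+\frac1{2\rho}\|v-u^\nu\|^2$ over $\widehat C$. If $v^\nu=u^\nu$, stop.

*Step 2.* For $m=1,2,\dots$, put $w=u^\nu+\eta^m(v^\nu-u^\nu)$ and pick $g\in\partial_2\widehat f(w,w)$, until
$$\langle g,u^\nu-v^\nu\rangle\ge\tfrac1{2\rho}\|u^\nu-v^\nu\|^2.$$
Denote the accepted values of $\eta^m,w,g$ by $\eta_\nu,w^\nu,g^\nu$.

*Step 3.* Let $u^{\nu+1}$ be the projection of $u^\nu$ onto $\{u\in\widehat C:\langle g^\nu,u-w^\nu\rangle\le0\}$.

Step 2 is finite, and a stop in Step 1 occurs only at a solution [1, Lemma 3.1 and Remark 3.1]. Neither fact uses (A3).

THEOREM 4.2 *Suppose that (P) holds and that some equilibrium satisfies (B).*

(i) *The algorithm either stops with $x(u^\nu)\in S$, or $\operatorname{dist}(x(u^\nu),S)\to0$ and the deliveries converge to the equilibrium deliveries.*

(ii) *Suppose further that the $C_i$ are polytopes given by inequalities, the $c_i$ are convex quadratics, and the $p_k$ are polynomials given by their full coefficient lists. Let all the data, including $\bar E$, be rational. Then one can compute a point of $C$ at which no company can gain more than $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.*

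*Proof* (i) We follow the argument of [1], with (4.1) in place of (A3). We have

$$\langle g^\nu,u^*-w^\nu\rangle\le\widehat f(w^\nu,u^*)\le0,$$

so $u^*$ belongs to the set in Step 3. Hence

$$\|u^{\nu+1}-u^*\|^2\le\|u^\nu-u^*\|^2-\|u^{\nu+1}-u^\nu\|^2,$$

and $u^{\nu+1}-u^\nu\to0$.

The map $w\mapsto\partial_2\widehat f(w,w)$ is bounded on $\widehat C$ and has a closed graph [16, Theorem 24.5]. Moreover,

$$\|g^\nu\|\,\|u^{\nu+1}-u^\nu\|\ge\langle g^\nu,u^\nu-w^\nu\rangle\ge\frac{\eta_\nu}{2\rho}\|u^\nu-v^\nu\|^2.$$

It follows that $\eta_\nu\|u^\nu-v^\nu\|^2\to0$.

Let $(u^\nu,v^\nu)\to(\bar u,\bar v)$ along a subsequence. By continuity, $\bar v$ is the unique minimizer in Step 1 at $\bar u$. Suppose that $\bar v\ne\bar u$. Then $\eta_\nu\to0$ along the subsequence. The last rejected subgradients therefore have a cluster point $\bar g\in\partial_2\widehat f(\bar u,\bar u)$ with

$$\langle\bar g,\bar u-\bar v\rangle\le\tfrac1{2\rho}\|\bar u-\bar v\|^2.$$

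The subgradient inequality gives $\widehat f(\bar u,\bar v)+\frac1{2\rho}\|\bar v-\bar u\|^2\ge0$. So $\bar u$ is also a minimizer in Step 1, a contradiction.

Thus $\bar v=\bar u$, and $x(\bar u)\in S$. Compactness and Theorem 3.1 now give (i).

(ii) We use the following result [15, Theorems 1.5 and 4.7]. Let $H$ be an $L$-Lipschitz map, bounded by $B$ and evaluable in polynomial time, on a compact convex set accessed through a separation oracle. The set is assumed to be well bounded, which an affine change of variables ensures for a rational polytope. Suppose that some point $u^*$ of the set satisfies $\langle H(u),u-u^*\rangle\ge0$ for all its points $u$. Then one can find $u$ with $\langle H(u),u'-u\rangle\ge-\varepsilon$ for all $u'$ in the set, in time polynomial in the dimension, $\log(B/\varepsilon)$ and $\log L$.

Put $\Phi_i(x):=F_i(x)+\nabla c_i(x_i)$. For $x=x(u)$, define

$$H(u):=\big(-\langle\Phi_i(x),x_i\rangle,\ \Phi_i(x)\big)_{i\le n}.$$

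For $x'=x(u')$ we then have

$$\langle H(u),u'-u\rangle=\sum_ir_i'\langle\Phi_i(x),x_i'-x_i\rangle\le\widehat f(u,u'),$$

by convexity of the costs. So (4.1) provides the required point $u^*$.

The set $\widehat C$ is a rational polytope. Since $r_i\ge1/(1+\bar E)$ on it, $B$ and $L$ can be taken of polynomial bit length. Let $u$ be the computed point. Taking all $r_i'=1$ gives

$$\sum_i\langle\Phi_i(x),x_i'-x_i\rangle\ge-\varepsilon\qquad\forall x'\in C.$$

By concavity of the profits, no company can gain more than $\varepsilon$ at $x$. □

## 5. Examples

*Example 5.1 (the electricity market).* Keep the three companies, six generating units, capacities and costs of [1, Section 5]. Replace the affine price by $a-d(\sigma+\sigma_0)^\gamma$, with $d,\sigma_0>0$ and any $\gamma\ge1$. By Theorem 4.1(b), both algorithms of [1] converge when they are applied to $f_r$ with

$$r_i(x)=\frac{\sigma(x)+\sigma_0}{\sigma(x)+\sigma_0+(\gamma-1)X_i(x)}.$$

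*Example 5.2 ((A3) without pseudomonotonicity).* Let $K=1$, $n=5$, $X_i=x_i$ and $p(\sigma)=4-\sigma^5$, so that $E=4$. Take $C=[0,\frac19]\times[0,\frac14]^4$. The costs are linear, with unit costs $\kappa_2=\dots=\kappa_5=17/9$ and with $\kappa_1\approx0.381$ defined by

$$7(4-\kappa_1)=\frac{76}3+\frac{30}{9^5}.$$

Put $\Phi_i:=R_i+\kappa_i$. At $x^*=(1,2,2,2,2)/9$ we have $\Phi_1<0$ and $\Phi_2=\dots=\Phi_5=0$, so $x^*$ is an equilibrium. Its shares are below $4/E^2=1/4$. Hence the unweighted bifunction $f(x,y)=\langle\Phi(x),y-x\rangle$ satisfies (A3).

Now take $y=(\frac19,0,0,0,0)$ and $h=(-7,3,3,3,3)$. The choice of $\kappa_1$ gives $\langle\Phi(y),h\rangle=0$, while (2.2) gives $\langle M(y)h,h\rangle=-30\,b(\frac19)$. For small $\epsilon>0$, the point $y+\epsilon h$ lies in $C$ and

$$f(y,y+\epsilon h)=0<f(y+\epsilon h,y).$$

Thus $f$ is not pseudomonotone.

Rosen's constant weights do not restore monotonicity either. Every share vector occurs in $C$, so the set of $r$ for which $\operatorname{diag}(r)M$ is positive semidefinite throughout $C\setminus\{0\}$ is a convex cone invariant under permutations. If it contained a positive vector, it would contain $\mathbf 1$, which we have just excluded.

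PROPOSITION 5.1 *Let $m\ge1$ be an integer and let $\gamma-1>2\sqrt m$. There is a model with linear costs and the price $a-\sigma^\gamma$ in every market, in which some equilibrium has all its shares in $\{0,1/m\}$ and $S$ is not convex. Hence the constant 4 cannot be increased in Corollary 3.1(i) or (ii).*

*Proof* Let $E=\gamma-1$, and choose $n>m$ so large that

$$1+\frac{(1+E/2)^2}n<\frac{E^2}{4m}.$$

Let $X\in\mathbb R^n_+$ have $m$ entries equal to $1/m$ and the remaining entries equal to zero. Put

$$h:=\frac{1+E/2}n\,\mathbf 1-\frac E2X.$$

Then $\sum_ih_i=1$, and (2.2) gives

$$\langle M(X)h,h\rangle=b(1)\Big[1+\frac{(1+E/2)^2}n-\frac{E^2}{4m}\Big]<0.$$

For small $\epsilon>0$, the profile $Y=X+\epsilon h$ is nonnegative and satisfies $\sum_iq_i(X,Y)<0$.

Let $X^1,\dots,X^n$ be the cyclic shifts of $X$. If a nonzero $r\ge0$ satisfied (3.3) for these profiles, then every cyclic shift of $r$ would satisfy it for $X$. So would the sum of these shifts, which is a positive multiple of $\mathbf 1$. This contradicts $\sum_iq_i(X,Y)<0$. Theorem 3.2 now provides the model. □

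*Example 5.3 (regularity cannot be dropped).* Let $n=2$ and $p(\sigma)=a-\sigma-\sigma^\gamma/\gamma$. Consider the profiles

$$X=(0.995,\,0),\qquad Y=(0.695,\,0.1),\qquad Y'=(0.99,\,0.01).$$

As $\gamma\to\infty$, the slope $b$ tends to $1$ at totals below one, while $b(1)=2$. Therefore

$$q(X,Y)\to(0.15,\,-0.01),\qquad q(X,Y')\to(-0.00495,\,0.00025).$$

For large $\gamma$, both coordinates of $q(X,Y)+35\,q(X,Y')$ are negative. So no nonzero $r\ge0$ satisfies (3.3) at $X$.

Take the one-market model with $C=[0,1]^2$ and unit costs $-R_i(X)$. There $X$ is an equilibrium and $f_i(y,X_i)=-q_i(X,y)$, so no constant weights give (A3). Moreover, Theorem 3.2 yields a duopoly with a nonconvex solution set, although at one equilibrium each company has exactly the same share in all markets.

## 6. Conclusion

Pseudomonotonicity with respect to the solution set holds in Nash–Cournot models with arbitrarily large price curvature, under a condition on the shares at a single equilibrium. For power prices with a common exponent, the condition bounds the variation of each company's share between markets by $4/(\gamma-1)^2$, and the constant is sharp. For one market with a regular price, no condition on the shares is required. Under the criterion, an equilibrium can be approximated without knowing the weights. In the two cases of Theorem 4.1, the equilibrium nearest to a guess can be computed as well.

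The criterion is sufficient but not necessary, and the examples showing sharpness use many companies. We have not determined the best bound for a fixed number of companies, or for companies whose shares are all bounded away from zero.

## References

[1] Dinh BV, Muu LD. A projection algorithm for solving pseudomonotone equilibrium problems and its application to a class of bilevel equilibria. Optimization. 2015;64:559–575.

[2] Solodov MV, Svaiter BF. A new projection method for variational inequality problems. SIAM J. Control Optim. 1999;37:765–776.

[3] Contreras J, Klusch M, Krawczyk JB. Numerical solutions to Nash–Cournot equilibria in coupled constraint electricity markets. IEEE Trans. Power Syst. 2004;19:195–206.

[4] Rosen JB. Existence and uniqueness of equilibrium points for concave n-person games. Econometrica. 1965;33:520–534.

[5] Altman E, Başar T, Jiménez T, Shimkin N. Competitive routing in networks with polynomial costs. IEEE Trans. Automat. Control. 2002;47:92–96.

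[6] Abolhassani M, Bateni MH, Hajiaghayi MT, Mahini H, Sawant A. Network Cournot competition. arXiv:1405.1794; 2014.

[7] Harks T. Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games. arXiv:2607.17684; 2026.

[8] Hajiaghayi M, Mahdavi M. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931; 2026.

[9] Bhaskar U, Fleischer L, Hoy D, Huang CC. On the uniqueness of equilibrium in atomic splittable routing games. Math. Oper. Res. 2015;40:634–654.

[10] Harks T. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757; 2026.

[11] Continuous best-response dynamics in concave games. Preprint, arXiv:2612.39751; 2026.

[12] Szidarovszky F, Yakowitz S. A new proof of the existence and uniqueness of the Cournot equilibrium. Int. Econ. Rev. 1977;18:787–789.

[13] Murphy FH, Sherali HD, Soyster AL. A mathematical programming approach for determining oligopolistic market equilibrium. Math. Program. 1982;24:92–106.

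[14] Mertikopoulos P, Zhou Z. Learning in games with continuous action sets and unknown payoff functions. Math. Program. 2019;173:465–507.

[15] Anagnostides I, Farina G, Sandholm T, Zhang BH. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432; version of October 2026.

[16] Rockafellar RT. Convex analysis. Princeton (NJ): Princeton University Press; 1970.
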